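# Slow scales of ERM for agnostic learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Xu (2025) showed that on every infinite class of finite VC dimension, the excess risk of *Empirical Risk Minimization* (ERM) under a fixed distribution is $o(n^{-1/2})$, and that no explicit rate can replace the $o(\cdot)$. We ask *how often* ERM can come close to $n^{-1/2}$. Let $N_{\mathcal H}(\epsilon)$ be the largest number of intervals $[2^k,2^{k+1})$ on which a single learning curve of ERM reaches $\epsilon/\sqrt n$.

The answer depends on the Littlestone dimension, which plays no role in the uniform or universal rates of ERM. If a class of VC dimension $v$ has infinite Littlestone dimension, then $N_{\mathcal H}(\epsilon)=\Theta(1/\epsilon)$. Otherwise $N_{\mathcal H}(\epsilon)=\tilde O(\epsilon^{-2v/(2v+1)})$, and this exponent is sharp. The growth exponents that occur in VC dimension at most $v$ are exactly
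$$\{0\}\cup\Big[\tfrac23,\tfrac{2v}{2v+1}\Big]\cup\{1\}.$$
The same spectrum arises when the distribution is held fixed as $\epsilon\to0$.

## 1 Introduction

On a class of finite VC dimension, the worst-case excess risk of ERM is of order $n^{-1/2}$. The distribution that attains this order changes with the sample size $n$. Universal learning (Bousquet et al., 2021) instead fixes the distribution and follows its learning curve as $n$ grows. In this model, Hanneke and Xu (2025) proved a trichotomy for agnostic ERM. The rate is exponential for finite classes, $o(n^{-1/2})$ for infinite VC classes, and arbitrarily slow for all other classes.

The middle case contains most classes of interest, and its rate cannot be made explicit: every prescribed function that is $o(n^{-1/2})$ is exceeded infinitely often by some learning curve. That lower bound uses very sparse sample sizes. It does not tell us whether slow sample sizes are common or rare, or whether all infinite VC classes are alike in this respect.

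**Question 1.** *Given a concept class $\mathcal H$, at how many scales of the sample size can one learning curve of ERM be as large as $\epsilon/\sqrt n$?*

### 1.1 Notations and preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have at least two elements. We make the usual measurability assumption that $\mathcal H$ is image-admissible Suslin. For a distribution $P$ on $\mathcal X\times\{0,1\}$, write
$$\mathrm{er}_P(h):=P(h(X)\ne Y),\qquad \Delta(h):=\mathrm{er}_P(h)-\inf_{g\in\mathcal H}\mathrm{er}_P(g).$$
An ERM algorithm returns some $\hat h_n\in\mathcal H$ with the fewest errors on $n$ i.i.d. examples. Its learning curve is $\mathcal E(n,P):=\mathbb E\,\Delta(\hat h_n)$.

**Definition 1 (Slow scales).** For an integer $k\ge0$, *scale $k$* is the set of integers in $[2^k,2^{k+1})$. It is *$\epsilon$-slow* under $P$ if some ERM algorithm has $\mathcal E(n,P)\ge\epsilon/\sqrt n$ for some $n$ in it. It is *strongly $\epsilon$-slow* if this holds for every ERM algorithm and every $n$ in it. Let $N(\epsilon,P)$ be the number of $\epsilon$-slow scales, and let
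$$N_{\mathcal H}(\epsilon):=\sup_PN(\epsilon,P).$$

The $o(n^{-1/2})$ rate says exactly that $N(\epsilon,P)<\infty$ for all $\epsilon$ and $P$. All our lower bounds produce strongly slow scales, so tie-breaking does not affect the results.

**Definition 2 (Exponents).** The *uniform* and *universal* exponents of $\mathcal H$ are
$$\beta(\mathcal H):=\limsup_{\epsilon\to0}\frac{\log(1+N_{\mathcal H}(\epsilon))}{\log(1/\epsilon)},\qquad \beta^*(\mathcal H):=\sup_P\,\limsup_{\epsilon\to0}\frac{\log(1+N(\epsilon,P))}{\log(1/\epsilon)} .$$

The *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree, with instances at its internal nodes, in which every root-to-leaf path is consistent with a concept. A class has *growth order $\alpha$* if it realizes $O(t^\alpha)$ labelings on any $t$ points. By Sauer's lemma, one may take $\alpha=\mathrm{VC}(\mathcal H)$. For a finite labeled sample $S$, the *version space* $V_S$ is the set of concepts consistent with $S$. The *trace* of a class on a sequence of points is the set of binary words it realizes there.

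For a distribution $Q$ on $\mathcal X$, put $d(h,g):=Q(h\ne g)$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(Q)$. Let $W$ be the centered Gaussian process on $L_2(Q)$ with $\mathbb E\,W(f)W(g)=\langle f,g\rangle$. With $\xi:=2Y-1$, define
$$G_n(h):=\frac1{\sqrt n}\sum_{i=1}^n\big(\xi_ih(X_i)-\mathbb E\,\xi h(X)\big).$$
Since $\mathbb 1(h(X)\ne Y)=Y-\xi h(X)$, the possible outputs of ERM are exactly the maximizers of $G_n(h)-\sqrt n\,\Delta(h)$.

Positive constants $c,C$ may change from line to line and may depend on $\mathcal H$, but never on the distribution. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide such constants and powers of logarithms.

### 1.2 Related works

**Universal rates.** Hanneke and Xu (2024, 2025) classified the universal rates of ERM in the realizable and agnostic settings. Hanneke and Moran (2026) classified the optimal agnostic universal rates over all learners. Their criterion involves infinite Littlestone *trees*, and it differs from ours: thresholds on $\mathbb N$ have no such tree, yet they have exponent $1$. Devale, Hanneke and Shaeiri (2026) let the constants depend on the marginal alone, and every VC class then has rate $n^{-1/2}$. None of these classifications counts slow sample sizes. The idea of counting fluctuations when no rate exists comes from ergodic theory (see Jones et al., 1998).

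**Gaussian maxima.** Chatterjee (2014) related the risk of least squares to a penalized Gaussian maximum. Pathak and Zhivotovskiy (2026) and Zadik (2026) showed that this risk, integrated over noise levels, recovers the Gaussian width. Our baseline bound $O(1/\epsilon)$ transfers this principle to ERM by a standard Gaussian approximation (Chernozhukov, Chetverikov and Kato, 2014). Our contribution is to determine when the baseline is tight and how far it can be improved. The records studied below are Pareto optima for one arbitrary and one random objective, as in Beier and Vöcking (2004). Related stability bounds for Gaussian maximizers appear in Block et al. (2022) and Block and Shetty (2025).

**Combinatorial tools.** We use the Standard Optimal Algorithm of Littlestone (1988) and a splitting argument from stable regularity (Malliaris and Shelah, 2014). We also use finite versions of two model-theoretic devices, indiscernible sequences and minimal sets. The random hypergraphs in Section 5 follow an idea of Blei and Körner (1984).

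## 2 Main Results

Counting slow scales splits the middle case of the Hanneke–Xu trichotomy in two.

**Theorem 1 (Slow scales of ERM).** *For every concept class $\mathcal H$, as $\epsilon\to0$:*

- *$N_{\mathcal H}(\epsilon)=\Theta(\log(1/\epsilon))$ if and only if $|\mathcal H|<\infty$.*
- *$N_{\mathcal H}(\epsilon)=\tilde\Omega(\epsilon^{-2/3})$ and $\beta(\mathcal H)<1$ if and only if $|\mathcal H|=\infty$ and $\mathrm{Ldim}(\mathcal H)<\infty$.*
- *$N_{\mathcal H}(\epsilon)=\Theta(1/\epsilon)$ if and only if $\mathrm{Ldim}(\mathcal H)=\infty$ and $\mathrm{VC}(\mathcal H)<\infty$.*
- *$N_{\mathcal H}(\epsilon)=\infty$ for every $\epsilon$ if and only if $\mathrm{VC}(\mathcal H)=\infty$.*

The main work is the upper bound in the second case. The Littlestone dimension must be finite there, but its value affects only constants and logarithms.

**Theorem 2 (Littlestone classes).** *If $\mathrm{Ldim}(\mathcal H)<\infty$ and $\mathcal H$ has growth order $\alpha\ge1$, then*
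$$N_{\mathcal H}(\epsilon)=\tilde O\big(\epsilon^{-2\alpha/(2\alpha+1)}\big).$$
*In particular, this holds with $\alpha=\mathrm{VC}(\mathcal H)$.*

These two theorems give the only restrictions on the exponent.

**Theorem 3 (Spectrum of exponents).** *For every integer $v\ge1$, the values of $\beta(\mathcal H)$ over classes with $\mathrm{VC}(\mathcal H)\le v$ are exactly $\{0\}\cup[\frac23,\frac{2v}{2v+1}]\cup\{1\}$.*

The classification also holds when the distribution may not depend on $\epsilon$.

**Theorem 4 (Fixed distributions).** *Let $\mathrm{VC}(\mathcal H)\le v<\infty$. Then:*

- *$\beta^*(\mathcal H)=0$ if and only if $|\mathcal H|<\infty$.*
- *$\beta^*(\mathcal H)\in[\frac23,\frac{2v}{2v+1}]$ if and only if $|\mathcal H|=\infty$ and $\mathrm{Ldim}(\mathcal H)<\infty$. Every value in this interval occurs.*
- *$\beta^*(\mathcal H)=1$ if and only if $\mathrm{Ldim}(\mathcal H)=\infty$.*

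| Class | Universal rate of ERM | $N_{\mathcal H}(\epsilon)$ |
|---|---|---|
| finite | $e^{-n}$ | $\Theta(\log(1/\epsilon))$ |
| singletons on $\mathbb N$ | $o(n^{-1/2})$ | $\tilde\Theta(\epsilon^{-2/3})$ |
| indicators of affine hyperplanes in $\mathbb R^v$ | $o(n^{-1/2})$ | $\tilde\Theta(\epsilon^{-2v/(2v+1)})$ |
| thresholds on $\mathbb N$; halfspaces in $\mathbb R^v$ | $o(n^{-1/2})$ | $\Theta(1/\epsilon)$ |
| infinite VC dimension | arbitrarily slow | $\infty$ |

*Table 1: Classes with the same universal rate can have different numbers of slow scales.*

These bounds give explicit rates at typical sample sizes. Fix a class of VC dimension $v$ and any distribution. On $99\%$ of the first $K$ scales, the excess risk is $O(n^{-1/2}K^{-1})$. If the Littlestone dimension is finite, it is $\tilde O(n^{-1/2}K^{-1-1/(2v)})$.

## 3 Upper bounds

The lemmas and the proposition of this section are proved in Appendix A.

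**Lemma 5.** *If $|\mathcal H|<\infty$, then $N_{\mathcal H}(\epsilon)=O(\log(1/\epsilon))$.*

Now let $\mathrm{VC}(\mathcal H)<\infty$. Fix $P$, take $Q:=P_{\mathcal X}$, and define for $\lambda\ge0$
$$F(\lambda):=\sup_{A\subseteq\mathcal H\text{ finite, nonempty}}\mathbb E\max_{h\in A}\big(W(h)-\lambda\Delta(h)\big).$$
This function is nonincreasing. It is nonnegative because $\inf\Delta=0$, and $F(0)\le C$ by Lemma 21.

**Lemma 6.** *Every ERM algorithm satisfies, for all $n$,*
$$\sqrt n\,\mathcal E(n,P)\le2\big(F(\sqrt n/2)-F(\sqrt n)\big)+Cn^{-1/7}.$$

Put $\lambda_j:=2^{j/2}$ and $I(\epsilon):=\{j\in\mathbb Z:F(\lambda_j)-F(\lambda_{j+1})\ge\epsilon\}$.

**Corollary 7.** *For $\epsilon\le1/2$, we have $N(\epsilon,P)\le C\log(1/\epsilon)+3|I(\epsilon/12)|$. Hence $N_{\mathcal H}(\epsilon)=O(1/\epsilon)$.*

*Proof.* After the first $C\log(1/\epsilon)$ scales, the last term in Lemma 6 is at most $\epsilon/2$. If a later scale $k$ is $\epsilon$-slow, then $F(\lambda_{k-2})-F(\lambda_{k+1})\ge\epsilon/4$. So one of $k-2,k-1,k$ lies in $I(\epsilon/12)$. Finally, $|I(\epsilon)|\le F(0)/\epsilon$ by telescoping. ∎

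To do better, we must show that most of the decrease of $F$ happens at few scales. Given a finite $A\subseteq\mathcal H$ and a function $\Delta:A\to\mathbb R$, call $h\in A$ a *record* if
$$W(h)\ge W(g)\quad\text{for all }g\in A\text{ with }\Delta(g)\le\Delta(h).$$
For every $\lambda\ge0$, each maximizer of $W-\lambda\Delta$ is a record. A random walk of length $m$ has about $\sqrt m$ records, while $m$ i.i.d. Gaussians have about $\log m$. The next result says that every Littlestone class resembles the second example.

**Proposition 8 (Few records).** *Suppose $L:=\mathrm{Ldim}(\mathcal H)<\infty$ and $\mathcal H$ has growth order $\alpha$. Let $0<r\le e^{-2}$ and $\Lambda:=\log(1/r)$. For every $Q$, every finite nonempty $A\subseteq\mathcal H$ and every $\Delta:A\to\mathbb R$, there is a deterministic partition $\mathcal B$ of $A$ such that:*

1. *every cell has $d$-diameter at most $r$;*
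2. *$|\mathcal B|\le Cr^{-\alpha}\Lambda^{\alpha+L}$;*
3. *the expected number of cells that contain a record is at most $C\Lambda^{2L}$.*

As $\lambda$ grows, each cell drops out of the competition for the maximum within $O(\Lambda)$ scales. At the remaining scales, only cells containing records contribute to the decrease of $F$, and each contributes about $\sqrt r$ in total.

**Lemma 9.** *Under the assumptions of Proposition 8, for every $P$ and $\epsilon>0$,*
$$|I(\epsilon)|\le Cr^{-\alpha}\Lambda^{\alpha+L+1}+C\epsilon^{-1}\sqrt r\,\Lambda^{2L+1/2}.$$

*Proof of Theorem 2.* Combine Corollary 7 and Lemma 9 with $r=\epsilon^{2/(2\alpha+1)}$. ∎

## 4 Lower bounds

The lemmas of this section are proved in Appendix B. The first one handles the two extreme cases.

**Lemma 10.** *If $\mathcal H$ shatters $m\ge1$ points, then $N_{\mathcal H}(\epsilon)\ge\log_2(m/\epsilon^2)-8$.*

For the other cases, we choose label biases of very different sizes, so that ERM detects them one at a time.

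**Definition 3 (Flag).** A *flag* in a class $V$ consists of a sample $(z_1,y_1),\dots,(z_T,y_T)$ on distinct points that is realizable by $V$, together with a distribution $Q$ on these points. Put
$$V_t:=\{h\in V:h(z_i)=y_i\text{ for all }i\le t\},\qquad M_t:=\max_{h\in V_t}W(h).$$
Step $t$ is *$\epsilon$-steep* if $a\,\mathbb P(M_{t-1}-M_t>a)>2\epsilon$ for some $a>0$.

Say that a distribution is *anchored* at a realizable finite sample $S$ if its marginal is supported exactly on the points of $S$, and each label in $S$ has conditional probability greater than $1/2$.

**Lemma 11.** *(a) If a flag in $\mathcal H$ has $K$ steps that are $\epsilon$-steep, then some distribution has $K$ strongly $\epsilon$-slow scales.*

*(b) Let $P_0$ be anchored at $S$, and let $w\in(0,1)$. Suppose a flag in $V_S$ has $K$ steps that are $\epsilon$-steep. Then some $P$ within total variation distance $w$ of $P_0$ has $K$ strongly $\sqrt w\,\epsilon$-slow scales. This $P$ is anchored at the union of $S$ and the sample of the flag.*

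Finding a hard subclass is not enough, because the other concepts also compete for the maximum. The next two lemmas remove this competition.

**Lemma 12 (Exact thresholds).** *Suppose $\mathrm{VC}(\mathcal H)<\infty$ and $\mathrm{Ldim}(\mathcal H)=\infty$. For every $K$, there are a finite sample $S$ and further points $x_1,\dots,x_K$ on which the trace of $V_S$ is exactly $\{1^i0^{K-i}:0\le i\le K\}$.*

**Lemma 13 (Exact singletons).** *Suppose $|\mathcal H|=\infty$ and $\mathrm{Ldim}(\mathcal H)<\infty$. After exchanging the labels $0$ and $1$ if necessary, there are a nonempty finite sample $S$ and further points $x_1,x_2,\dots$ with the following property. Each $x_i$ is labeled $1$ by some concept in $V_S$, and no concept in $V_S$ labels two of them $1$.*

**Lemma 14.** *Fix an integer $v\ge1$ and reals $\alpha\in[1,v]$ and $c_0\ge1$. Consider a flag in which $Q$ is uniform on $m$ points, and identify each concept with the subset of these points that it labels $1$. Suppose that:*

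- *$V_{t-1}$ contains a set $e$ of size $v$;*
- *every set in $V_t$ differs from $e$ and has size at most $v$;*
- *for $1\le i\le v$, at most $c_0m^{\alpha i/v}$ distinct sets $e'$ in $V_t$ have $|e'\setminus e|=i$.*

*If $m$ is large enough, then step $t$ is $\epsilon_m$-steep, where*
$$\epsilon_m:=c\,m^{-\alpha-1/2}(\log m)^{-(v+1)/2}$$
*and $c$ depends only on $v,\alpha,c_0$.*

*Proof of Theorem 1.* The four conditions on $\mathcal H$ are exhaustive, and the four behaviors are mutually exclusive. So it suffices to prove the "if" directions. Lemmas 5 and 10 give the first and last cases.

In the second case, Theorem 2 gives $\beta(\mathcal H)<1$. For the lower bound, apply Lemma 13. Form the flag consisting of $S$ followed by $(x_1,0),\dots,(x_m,0)$, with $Q$ uniform on $x_1,\dots,x_m$. By Lemma 14 with $v=\alpha=1$, its last $m$ steps are $cm^{-3/2}(\log m)^{-1}$-steep. Lemma 11 gives $N_{\mathcal H}(\epsilon)=\tilde\Omega(\epsilon^{-2/3})$.

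In the third case, Corollary 7 gives the upper bound. For the lower bound, apply Lemma 12. Form the flag consisting of $S$ followed by $(x_K,0),\dots,(x_1,0)$, with $Q$ uniform on $x_1,\dots,x_K$. Let $g_1,g_2,\dots$ be independent standard Gaussians with partial sums $\sigma_i$. At the step that labels $x_m$,
$$M_{t-1}-M_t=K^{-1/2}\Big(\sigma_m-\max_{0\le i<m}\sigma_i\Big)_+.$$
This exceeds $K^{-1/2}$ if $g_m>1$ and all partial sums of $g_{m-1},g_{m-2},\dots,g_1$ are nonnegative. These two events are independent. By Sparre Andersen's theorem, the second has probability $\binom{2m-2}{m-1}4^{1-m}\ge1/(2\sqrt m)$. Thus the last $K$ steps are $(c/K)$-steep, and Lemma 11 gives $N_{\mathcal H}(c/K)\ge K$. ∎

## 5 The spectrum of exponents

Fix a real $\alpha\ge1$ and let $v:=\lceil\alpha\rceil$. The following lemma is proved in Appendix C.

**Lemma 15.** *For all large $m$, there is a $v$-uniform hypergraph $\mathcal G_m$ on $m$ vertices such that, with constants depending only on $\alpha$:*

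1. *it has at least $cm^\alpha$ edges;*
2. *each set of $j$ vertices, $0\le j<v$, lies in at most $6m^{\alpha(v-j)/v}$ edges;*
3. *any $t$ vertices contain at most $Ct^\alpha$ edges.*

Place these hypergraphs on disjoint vertex sets, and add a new point $z_e$ for each edge $e$. Define
$$\mathcal H_\alpha:=\Big\{\mathbb 1_{e\cup\{z_e\}}:e\in\bigcup\nolimits_m\mathcal G_m\Big\}.$$

*Proof of Theorem 3.* By Theorems 1 and 2, no other value is possible. Finite classes give $0$, and thresholds give $1$. It remains to show that $\mathrm{VC}(\mathcal H_\alpha)\le\lceil\alpha\rceil$ and $\beta(\mathcal H_\alpha)=2\alpha/(2\alpha+1)$.

Only one concept labels $z_e$ by $1$, so a shattered set containing $z_e$ has size one. Every other shattered set lies inside an edge. Hence $\mathrm{VC}(\mathcal H_\alpha)\le v$. Each concept has $v+1$ positive points, so $\mathrm{Ldim}(\mathcal H_\alpha)\le v+1$.

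Consider any $t$ points. At most $t$ concepts have their point $z_e$ among them. Each other concept picks out either a whole edge or fewer than $v$ vertices. The number of labelings is therefore at most $t+Ct^\alpha+(t+1)^{v-1}=O(t^\alpha)$. Theorem 2 now gives the upper bound.

For the lower bound, let $Q$ be uniform on the vertices of $\mathcal G_m$. Form a flag that assigns the label $0$ to each $z_e$ with $e\in\mathcal G_m$, and then to each vertex of $\mathcal G_m$. By property 2, Lemma 14 applies with $c_0=6\cdot2^v$ to every step that labels some $z_e$. So at least $cm^\alpha$ steps are $\epsilon_m$-steep. Lemma 11 gives $N_{\mathcal H_\alpha}(\epsilon)=\tilde\Omega(\epsilon^{-2\alpha/(2\alpha+1)})$. ∎

**Example 1 (Hyperplanes).** Let $\mathcal H$ consist of the indicators of affine hyperplanes in $\mathbb R^v$, with $v\ge2$. An online learner that predicts $1$ exactly on the affine span of the earlier positive examples makes at most $v$ mistakes. So $\mathrm{VC}(\mathcal H)\le\mathrm{Ldim}(\mathcal H)\le v$.

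Take $m$ points in general position. For each $v$-subset $e$, choose a new point $z_e$ on the hyperplane spanned by $e$ and on no other spanned hyperplane. In the flag from the preceding proof, Lemma 14 applies with $\alpha=v$ to $\binom mv$ steps. Together with Theorem 2, this gives $N_{\mathcal H}(\epsilon)=\tilde\Theta(\epsilon^{-2v/(2v+1)})$.

## 6 Fixed distributions

To obtain a single hard distribution, we concatenate flags. The two lemmas below are proved in Appendix C.

**Definition 4.** A nonempty family $\mathcal S$ of nonempty realizable finite samples is *$b$-rich* if the following holds for each $S\in\mathcal S$. Along some sequence $\epsilon\to0$, there are flags in $V_S$ with at least $\epsilon^{-b+o(1)}$ steps that are $\epsilon$-steep, and the union of $S$ with the sample of each such flag belongs to $\mathcal S$.

**Lemma 16.** *If $\mathcal H$ has a $b$-rich family, then $\beta^*(\mathcal H)\ge b$.*

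The sample in Lemma 12 may leave only finitely many concepts, so those flags cannot always be concatenated. An averaging argument replaces them at the cost of a logarithm.

**Lemma 17.** *If $\mathrm{VC}(\mathcal H)<\infty$ and $\mathrm{Ldim}(\mathcal H)=\infty$, then the nonempty finite samples $S$ with $\mathrm{Ldim}(V_S)=\infty$ form a $1$-rich family.*

*Proof of Theorem 4.* The upper bounds follow from $\beta^*\le\beta$. Lemmas 16 and 17 settle the case $\mathrm{Ldim}(\mathcal H)=\infty$.

For an infinite Littlestone class, take the sample $S$ of Lemma 13, and consider its extensions by finitely many pairs $(x_i,0)$. These form a $\frac23$-rich family, because the singleton flag in the proof of Theorem 1 can always be placed on unused points $x_i$.

For $\mathcal H_\alpha$, the nonempty all-zero samples form a $\frac{2\alpha}{2\alpha+1}$-rich family. Indeed, a finite sample meets only finitely many $\mathcal G_m$ and their points $z_e$, so the flags in the proof of Theorem 3 remain available. Lemma 16 completes the proof. ∎

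## 7 Conclusion and Future Work

All infinite VC classes share the universal rate $o(n^{-1/2})$, but they differ polynomially in how often ERM can approach $n^{-1/2}$. We have determined the possible exponents in each VC dimension, and shown that the exponent is below one exactly when the class is online learnable.

We have not determined the logarithmic factors in Theorem 2. We also have no combinatorial formula for the exponent of a given Littlestone class of VC dimension at least two, and we do not know whether $\beta=\beta^*$ for every such class.

## Appendix A: Missing proofs from Section 3

**Proof of Lemma 5.** Compare each $h$ with a best concept using Hoeffding's inequality. This gives $\mathbb P(\hat h_n=h)\le e^{-n\Delta(h)^2/2}$. With $u_h:=\sqrt n\,\Delta(h)$, we get
$$\sqrt n\,\mathcal E(n,P)\le\sum_hu_he^{-u_h^2/2}\le\sum_h\min(u_h,1/u_h).$$
If the left side is at least $\epsilon$, some $u_h$ lies in $[\epsilon/|\mathcal H|,\,|\mathcal H|/\epsilon]$. For each $h$, this confines $n$ to $O(\log(1/\epsilon))$ scales. ∎

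**Proof of Lemma 6.** Let $Z_n(\lambda):=\sup_h(G_n(h)-\lambda\Delta(h))$. Since $\hat h_n$ attains $Z_n(\sqrt n)$,
$$Z_n(\sqrt n/2)\ge Z_n(\sqrt n)+\tfrac12\sqrt n\,\Delta(\hat h_n).$$
So it suffices to prove $|\mathbb EZ_n(\lambda)-F(\lambda)|\le Cn^{-1/7}$ for $\lambda\in[\sqrt n/2,\sqrt n]$.

*Discretization.* Choose $h_1,\dots,h_J\in\mathcal H$ such that every concept is within distance $1/n$ of one of them. By Lemma 20, we may assume $\ell:=\log(2J)\le C\log(en)$. Write $\Delta_j:=\Delta(h_j)$, and note that $|\Delta(h)-\Delta(g)|\le d(h,g)$. By Lemma 21, restricting to $h_1,\dots,h_J$ changes both $\mathbb EZ_n(\lambda)$ and $F(\lambda)$ by at most $C\log(en)/\sqrt n$.

*Gaussian replacement.* Let $\Gamma$ be a centered Gaussian vector with the covariance of $(G_n(h_j))_j$. For $b:=n^{1/6}$, put
$$\phi(x):=b^{-1}\log\sum_je^{b(x_j-\lambda\Delta_j)}.$$
This is within $\ell/b$ of $\max_j(x_j-\lambda\Delta_j)$. Its third derivative in a direction $u$ is $b^2$ times a third central moment of the coordinates of $u$, so it is at most $8b^2\|u\|_\infty^3$ in absolute value.

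Replace the $n$ summands of $G_n$, one at a time, by independent copies of $\Gamma/\sqrt n$. The first two moments agree. The original summands have sup norm at most $2/\sqrt n$, and $\mathbb E\|\Gamma\|_\infty^3\le C\ell^{3/2}$. With $\psi(t):=\mathbb E\max_j(\Gamma_j-t\Delta_j)$, Taylor's theorem gives
$$\Big|\mathbb E\max_j\big(G_n(h_j)-\lambda\Delta_j\big)-\psi(\lambda)\Big|\le\frac{2\ell}b+\frac{Cb^2\ell^{3/2}}{\sqrt n}\le Cn^{-1/7}.$$

*Correcting the covariance.* Let $m_j:=\mathbb E\,\xi h_j(X)$, which equals a constant minus $\Delta_j$. Let $\zeta$ be an independent standard Gaussian. Since $\xi^2=1$, the vector $(\Gamma_j+\zeta m_j)_j$ has the law of $(W(h_j))_j$. Hence
$$\mathbb E\max_j\big(W(h_j)-\lambda\Delta_j\big)=\mathbb E\,\psi(\lambda+\zeta).$$
The function $\psi$ is convex, nonincreasing and $1$-Lipschitz on $\mathbb R$, with $\psi(0)\le C\sqrt\ell$. For $t\ge0$ we have $\psi(t)\ge-t/n$, because $\min_j\Delta_j\le1/n$. By convexity, $\psi$ is $(C\sqrt\ell/\lambda+1/n)$-Lipschitz on $[\lambda/2,\infty)$. Therefore
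$$|\mathbb E\,\psi(\lambda+\zeta)-\psi(\lambda)|\le\frac{C\sqrt\ell}\lambda+\frac1n+\mathbb E\big[|\zeta|\,\mathbb 1(\zeta<-\lambda/2)\big]\le C\sqrt{\ell/n}.\qquad∎$$

The proof of Proposition 8 uses the following geometric property of Littlestone classes.

**Lemma 18 (Short steps cannot go far).** *If $\mathrm{Ldim}(\mathcal H)<\infty$, there is $D\ge1$ such that the following holds for every $Q$, $m$ and $t>0$. If $h_0,\dots,h_m\in\mathcal H$ satisfy $d(h_{i-1},h_i)\le t$ for all $i$, then $d(h_0,h_m)\le Dt$.*

*Proof.* By Lemma 23, the dual class has finite Littlestone dimension $L^*$. Put $D:=2\cdot3^{L^*+1}$, and suppose $d(h_0,h_m)>Dt$. Reversing the sequence if necessary, the set $U:=\{h_0=0,\,h_m=1\}$ has $Q(U)\ge3^{L^*+1}t$.

Let $U'\subseteq U$ have $Q(U')\ge3t$. As $i$ increases, $Q(U'\cap\{h_i=1\})$ moves from $0$ to $Q(U')$ in steps of size at most $t$. So some $h_i$ splits $U'$ into two parts, each of measure at least $Q(U')/3$. Starting from $U$, we can split every part for $L^*+1$ rounds. This gives a Littlestone tree of depth $L^*+1$ for the dual class, a contradiction. ∎

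**Proof of Proposition 8.** Put
$$\kappa:=\frac1{8D},\qquad\theta:=\frac\kappa{8L},\qquad r_i:=\theta^ir\quad(0\le i\le L).$$

*Step 1: a tree of subclasses.* The root is $A$. Let $A'$ be a node at depth $i$, and let $f$ be the prediction of the Standard Optimal Algorithm for $A'$. That is, $f(x)$ is the label $y$ that maximizes $\mathrm{Ldim}\{h\in A':h(x)=y\}$, with ties broken toward $0$ and $\mathrm{Ldim}(\emptyset)=-1$. The function $f$ is measurable because $A'$ is finite. For every $x$,
$$\mathrm{Ldim}\{h\in A':h(x)\ne f(x)\}<\mathrm{Ldim}(A').\tag{1}$$

The set $\{h\in A':d(h,f)\le r_i/2\}$, if nonempty, is the *cell* of this node. Divide the rest of $A'$ into shells
$$\frac s{1+\kappa}<d(h,f)\le s,\qquad s\in\{(1+\kappa)^{-j}:j\ge0\}.$$
A nonempty shell has $s>r_i/2$, so only $O(\Lambda)$ values of $s$ occur.

Within a shell, join two concepts if their distance is at most $2\kappa s$. By Lemma 18, each connected component has diameter at most $s/4$. Fix a component and a member $h_0$, and let $U:=\{h_0\ne f\}$. Since $Q(U)\ge s/2$, every member of the component disagrees with $f$ on at least half of $U$.

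Apply Lemma 20(c) to the sets $\{h\ne f\}$ under $Q(\cdot\mid U)$. It gives a list of at most $C$ points such that every member of the component disagrees with $f$ at one of them. The *color* of a member is the position in this list of the first such point.

A *family* of $A'$ consists of all concepts with a given shell and a given color. There are $O(\Lambda)$ families. The *children* in a family are its nonempty intersections with the components, and they become nodes at depth $i+1$.

By (1), each child has smaller Littlestone dimension than $A'$. A node of dimension zero is the single concept $f$, and it equals its cell. So the tree has depth at most $L$, and the cells partition $A$. A cell at depth $i$ has diameter at most $r_i$, which proves property 1.

If $h,g$ lie in different children of one family, then $d(h,g)>2\kappa s$ and $d(g,f)-d(h,f)\le\kappa s$. Consequently,
$$\langle h-f,h-g\rangle=\tfrac12\big(d(h,f)+d(h,g)-d(g,f)\big)\ge\kappa s/2.\tag{2}$$

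*Step 2: counting cells.* Label each node by the sequence of shells and colors on its path from the root. There are $O(\Lambda^L)$ such labels. Two distinct nodes with the same label descend from different children of one family, so their members are more than $\kappa r_L$ apart. By Lemma 20(b), each label belongs to at most $Cr^{-\alpha}\Lambda^\alpha$ nodes. This proves property 2.

*Step 3: few cells win by a margin.* Consider a function $w:A\to\mathbb R$ and a family $\Phi$ with shell parameter $s$. Say that $h\in\Phi$ *wins in $\Phi$* if
$$w(h)\ge w(g)+\eta_s,\qquad\text{where }\eta_s:=\frac{\kappa\sqrt s}{4\sqrt\Lambda},$$
for every $g\in\Phi$ that lies in another child and has $\Delta(g)\le\Delta(h)$. A cell is *winning for $w$* if one of its members wins in every family on the path from the root to that cell.

Take $w=W$, and let $\omega$ be the oscillation of $W$ on $A$, as in Lemma 21. By that lemma and a union bound, with probability at least $1-1/|\mathcal B|$ we have
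$$\omega(\min(2s,1))\le C\sqrt{s\Lambda}$$
for all the values of $s$ that occur. Here we use $\log|\mathcal B|=O(\Lambda)$.

Work on this event, and suppose $m$ children of $\Phi$ contain a concept that wins in $\Phi$. Choose one from each, and sort them by $\Delta$. Their $W$-values increase by at least $\eta_s$ at each step. Since $\Phi$ has diameter at most $\min(2s,1)$, we get $(m-1)\eta_s\le C\sqrt{s\Lambda}$, so $m\le C\Lambda$.

Each node therefore has at most $C\Lambda^2$ children that lead to winning cells. Off the event there are at most $|\mathcal B|$ winning cells. It follows that
$$\sum_{B\in\mathcal B}p_B\le C\Lambda^{2L},\qquad\text{where }p_B:=\mathbb P(B\text{ is winning for }W).\tag{3}$$

*Step 4: a small shift turns a record into a winner.* Let $B$ be a cell at depth $i$. For $0\le j<i$, let $\Phi_j$ be the family at depth $j$ on its path. Let $s_j$ be the shell parameter of $\Phi_j$, and let $f_j$ be the prediction of its node. Fix $h_B\in B$ and define
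$$u_B:=\frac1{\sqrt\Lambda}\sum_{j<i}\frac{h_B-f_j}{\sqrt{s_j}},\qquad\text{so that }\|u_B\|_{L_2(Q)}\le\frac L{\sqrt\Lambda}.$$

For any binary functions $f$ and $g$,
$$\langle h_B-f,h_B-g\rangle=Q(h_B\ne f,\ h_B\ne g)\ge0.$$
Also, $|\langle h_B-f,h-h_B\rangle|\le d(h,h_B)\le r_i$ for $h\in B$. Now let $h\in B$, and let $g\in\Phi_j$ lie in a different child from $B$. These two facts and (2) give
$$\langle u_B,h-g\rangle\ge\frac1{\sqrt\Lambda}\Big(\frac{\kappa\sqrt{s_j}}2-\sum_{j'<i}\frac{r_i}{\sqrt{s_{j'}}}\Big).$$
Every $s_{j'}$ exceeds $r_{i-1}/2=r_i/(2\theta)$, so $r_i\le2\theta\sqrt{s_js_{j'}}$. The sum is therefore at most $2L\theta\sqrt{s_j}=\kappa\sqrt{s_j}/4$. Hence $\langle u_B,h-g\rangle\ge\eta_{s_j}$.

Thus, if $B$ contains a record of $W$, then $B$ is winning for $W+\langle u_B,\cdot\rangle$. Lemma 22 with $p=\Lambda$ gives
$$\mathbb P(B\text{ contains a record})\le e^{L^2/2}\,p_B^{1-1/\Lambda}.$$
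By Hölder's inequality, the sum of these probabilities is at most
$$e^{L^2/2}\,|\mathcal B|^{1/\Lambda}\Big(\sum_Bp_B\Big)^{1-1/\Lambda}.$$
Since $|\mathcal B|^{1/\Lambda}\le C$, property 3 follows from (3). ∎

**Proof of Lemma 9.** The set $I(\epsilon)$ is finite. So we can choose a finite $A\subseteq\mathcal H$ such that, for each $\lambda\in\{\lambda_j,\lambda_{j+1}:j\in I(\epsilon)\}$, the set $A$ attains $F(\lambda)$ to within $\epsilon/4$ and satisfies $\lambda\min_A\Delta\le\epsilon/4$.

Replace $\Delta$ by $\Delta-\min_A\Delta$, and let $Z(\lambda):=\max_A(W-\lambda\Delta)$. Then $|\mathbb EZ(\lambda)-F(\lambda)|\le\epsilon/4$ at these values of $\lambda$, so
$$\mathbb E\big[Z(\lambda_j)-Z(\lambda_{j+1})\big]\ge\epsilon/2\qquad\text{for }j\in I(\epsilon).\tag{4}$$

Take the partition $\mathcal B$ from Proposition 8, and let $R$ be the number of cells that contain a record. For a cell $B$, put $\Delta_B:=\min_B\Delta$ and $Z_B(\lambda):=\max_B(W-\lambda\Delta)$.

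Call $j$ *exceptional* if some cell has both $\lambda_{j+1}\Delta_B>\sqrt r$ and $\lambda_j\Delta_B<1/r$. There are at most $C\Lambda|\mathcal B|$ exceptional indices, which accounts for the first term of the lemma. Let $I'$ consist of the other indices in $I(\epsilon)$, and put
$$\Sigma:=\sum_{j\in I'}\big(Z(\lambda_j)-Z(\lambda_{j+1})\big).$$
Since $Z$ is nonincreasing and $\min_AW\le Z(\lambda)\le\max_AW$, we always have $\Sigma\le\omega(1)$.

Suppose $\omega(1)<1/r$. For $j\in I'$, let $h$ attain $Z(\lambda_j)$, and let $B$ be its cell. Then $h$ is a record, and $\lambda_j\Delta_B\le\lambda_j\Delta(h)\le\omega(1)<1/r$. Since $j$ is not exceptional, $\lambda_{j+1}\Delta_B\le\sqrt r$. Moreover,
$$Z(\lambda_j)-Z(\lambda_{j+1})\le Z_B(\lambda_j)-Z_B(\lambda_{j+1}).$$
On the range of $\lambda\ge0$ where $\lambda\Delta_B\le\sqrt r$, the nonincreasing function $Z_B$ stays between $\min_BW-\sqrt r$ and $\max_BW$. So the terms charged to one cell sum to at most $\omega(r)+\sqrt r$.

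In all cases, therefore,
$$\Sigma\le R\,\big(\omega(r)+\sqrt r\big)+r\,\omega(1)^2.$$
Take $u:=C\sqrt{r\Lambda}$ with $C$ large. Lemma 21 gives $|\mathcal B|\,\mathbb E(\omega(r)-u)_+\le\sqrt r$ and $\mathbb E\,\omega(1)^2\le C$. Hence
$$\mathbb E\,\Sigma\le(u+\sqrt r)\,\mathbb ER+\sqrt r+Cr\le C\sqrt r\,\Lambda^{2L+1/2}.$$
By (4), $|I'|\le2\,\mathbb E\,\Sigma/\epsilon$. ∎

## Appendix B: Missing proofs from Section 4

**Proof of Lemma 10.** Let the marginal be uniform on the $m$ shattered points, and let $P(Y=1\mid X)=(1+\gamma)/2$. Then $\Delta(h)$ is $\gamma$ times the fraction of these points that $h$ labels $0$. Every ERM algorithm follows the strict sample majority at each point.

Consider the sample sizes with $45\epsilon^2\le n\gamma^2\le m$. As $\gamma\to0$, the central limit theorem applies uniformly over this range. The probability of a strict majority of zeros at a given point is $\mathbb P(g>\gamma\sqrt{n/m})+o(1)$, where $g$ is standard Gaussian. For small $\gamma$ this exceeds $0.15$, so $\sqrt n\,\mathcal E(n,P)\ge0.15\,\gamma\sqrt n\ge\epsilon$. The range contains at least $\log_2(m/(45\epsilon^2))-2$ whole scales. ∎

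**Proof of Lemma 11.** We prove (b). Part (a) is the same argument with $S=\emptyset$ and $w=1$.

For a steep step $t$, let $a_t$ witness its steepness. For the other steps, put $a_t:=1$. For a large integer $q$, set
$$\mu_t:=\tfrac12\sqrt w\,a_t\,2^{-qt/2}.$$
Let $P'$ have marginal $(1-1/q)Q+(1/q)\,\mathrm{Unif}\{z_1,\dots,z_T\}$, with labels chosen so that
$$w\big(P'(z_t,y_t)-P'(z_t,1-y_t)\big)=\mu_t.$$
This is possible for large $q$. The distribution $P:=(1-w)P_0+wP'$ is anchored as required. Under $P$,
$$\Delta(h)=(1-w)\Delta_0(h)+\sum_t\mu_t\,\mathbb 1(h(z_t)\ne y_t),$$
where $\Delta_0$ is the excess risk under $P_0$. The function $\Delta_0$ vanishes on $V_S$ and is bounded away from zero outside $V_S$.

Fix a steep step $t$, put $a:=\sqrt w\,a_t$, and let $n$ lie in scale $qt$. Then $a/2\le\sqrt n\,\mu_t\le a/\sqrt2$. For large $q$, it follows that $\sqrt n\,\Delta\le a$ on $V_{t-1}$ and $\sqrt n\,\Delta\ge a/2$ outside $V_t$. On the event
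$$\max_{V_{t-1}}G_n-\max_{V_t}G_n>a,$$
no member of $V_t$ maximizes $G_n-\sqrt n\,\Delta$. Every ERM algorithm then has $\sqrt n\,\Delta(\hat h_n)\ge a/2$.

Only finitely many labelings of the support are involved. For $h,g\in V_S$, the difference $h-g$ vanishes on the support of $P_0$, and $\mathbb E\,\xi(h-g)(X)\to0$ as $q\to\infty$. By the central limit theorem for bounded triangular arrays, the differences $G_n(h)-G_n(g)$ converge jointly in law to $\sqrt w\,(W(h)-W(g))$. This holds along any choice of $n$ in scale $qt$.

The displayed event is open, so its probability has limit inferior at least $\mathbb P(M_{t-1}-M_t>a_t)>2\epsilon/a_t$. For large $q$, scale $qt$ is therefore strongly $\sqrt w\,\epsilon$-slow, simultaneously for all steep steps $t$. ∎

**Lemma 19 (Homogeneous sequences).** *Let $V$ have finite VC dimension and infinite Littlestone dimension. There are a set $\mathcal L$ of binary words and arbitrarily long sequences of distinct points that are* homogeneous*: the trace of $V$ on each subsequence of length $j$ is $\mathcal L\cap\{0,1\}^j$. Moreover:*

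1. *$\mathcal L$ contains all words $1^a0^b$ and is closed under deleting letters;*
2. *at any prescribed position of a word in $\mathcal L$, some letter can be inserted without leaving $\mathcal L$;*
3. *the words in $\mathcal L$ have a bounded number of runs (maximal constant blocks).*

*Proof.* By Lemma 23, $V$ realizes all thresholds on arbitrarily long sequences. Color each subsequence by the trace of $V$ on it. For every $m$, Ramsey's theorem gives a subsequence of length $m$ within which this color depends only on the length. For each length there are finitely many colors, so a diagonal argument over $m$ yields $\mathcal L$.

Property 1 is immediate. For property 2, take a homogeneous sequence with one extra point, and realize the word on the points other than the prescribed position. For property 3, a word with $2j$ runs contains every word of length $j$ as a subsequence, which forces $j\le\mathrm{VC}(V)$. ∎

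**Proof of Lemma 12.** Apply Lemma 19 to $\mathcal H$. Call a pair of words $(u,u')$ *good* if $u\,1^b0^b\,u'\in\mathcal L$ for all $b$. The pair of empty words is good. By property 3, we may choose a good pair for which $u\,10\,u'$ has the most runs.

We claim that $u\,1^b\,01\,0^b\,u'\notin\mathcal L$ for some $b$. Suppose otherwise. For each $b$, insert $2b$ letters between the middle $0$ and $1$. At least $b$ of them are equal. Deleting letters, we obtain
$$u\,10\,1^b0^b\,u'\in\mathcal L\qquad\text{or}\qquad u\,1^b0^b\,10\,u'\in\mathcal L,$$
according to whether the equal letters are ones or zeros. One alternative holds for infinitely many $b$, and hence for all $b$. So $(u10,u')$ or $(u,10u')$ is good. But $u\,1010\,u'$ has two more runs than $u\,10\,u'$, a contradiction.

Fix $b$ as in the claim, and take a homogeneous sequence of length $|u|+2b+K+|u'|$. Let $S$ label its first points by $u1^b$ and its last points by $0^bu'$. On the middle $K$ points, $V_S$ realizes every threshold, because $(u,u')$ is good. By the claim, it realizes no word that contains $01$ as a subsequence. ∎

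**Proof of Lemma 13.** Among the infinite version spaces, choose $V$ with the least Littlestone dimension. No point can split $V$ into two infinite parts, since one part would have smaller dimension. So each $x$ has a label $f(x)$ for which
$$A(x):=\{h\in V:h(x)\ne f(x)\}$$
is finite. These sets cover $V\setminus\{f\}$. We can therefore choose $x_1,x_2,\dots$ such that no $A(x_k)$ is contained in the union of the earlier ones.

Pass to a subsequence on which $f$ is constant, say $0$. By a diagonal argument, we may also assume that each concept lies either in finitely many $A(x_k)$ or in all but finitely many. Let $A_\infty$ be the set of concepts of the second kind.

Suppose $A_\infty$ is infinite. Then we can alternately choose concepts $h_i\in A_\infty$ and indices $k_i$ such that
$$h_i\notin\bigcup_{j<i}A(x_{k_j})\qquad\text{and}\qquad h_1,\dots,h_i\in A(x_{k_i}).$$
This gives $h_i(x_{k_j})=\mathbb 1(i\le j)$, contradicting Lemma 23.

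So $A_\infty$ is finite, and it is contained in some $A(x_{k_0})$. The set $V':=V\setminus A(x_{k_0})$ is the version space of a nonempty finite sample $S$. For $k>k_0$, the sets $A(x_k)\cap V'$ are finite and nonempty, and each concept lies in finitely many of them. Hence infinitely many of them are pairwise disjoint. Keep the corresponding points, omitting any that occur in $S$. ∎

**Proof of Lemma 14.** Attach independent standard Gaussians $g_x$ to the $m$ points, and write $g(e):=\sum_{x\in e}g_x$. Then $W(e)=g(e)/\sqrt m$. Put $a:=(\log m)^{-1/2}$, and define $b>0$ by
$$e^{-b^2/2}=\frac{m^{-\alpha/v}}{2c_0v}.$$

Let $E_1$ be the event that $g(e'\setminus e)\le b\,|e'\setminus e|$ for all $e'$ in $V_t$. By a union bound,
$$\mathbb P(E_1^c)\le\sum_{i=1}^vc_0m^{\alpha i/v}e^{-ib^2/2}\le\tfrac12.$$
Let $E_2$ be the event that $g_x>b+a$ for all $x\in e$. It is independent of $E_1$. Since $ab=O(1)$, integrating the Gaussian density over $[b+a,b+2a]$ gives
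$$\mathbb P(E_2)\ge\big(c\,a\,e^{-b^2/2}\big)^v\ge c\,m^{-\alpha}(\log m)^{-v/2}.$$

Every $e'$ in $V_t$ satisfies $|e\setminus e'|\ge\max(1,|e'\setminus e|)$. So on $E_1\cap E_2$,
$$g(e)-g(e')>(b+a)|e\setminus e'|-b\,|e'\setminus e|\ge a.$$
Thus $M_{t-1}-M_t>a/\sqrt m$ with probability at least $c\,m^{-\alpha}(\log m)^{-v/2}$. ∎

## Appendix C: Missing proofs from Sections 5 and 6

**Proof of Lemma 15.** If $\alpha=v$, take the complete hypergraph. Otherwise, include each $v$-set independently with probability $m^{\alpha-v}$. Property 1 holds with probability tending to one.

The number of edges containing a given $j$-set is binomial, with mean at most $m^{\alpha-j}\le m^{\alpha(v-j)/v}$. By Chernoff's bound, it exceeds $6m^{\alpha(v-j)/v}$ with probability at most $2^{-m^{\alpha/v}}$. A union bound gives property 2 with probability tending to one.

For property 3, put $C:=\max(e^3,1/(v-\alpha))$. The number of edges inside a given $t$-set is binomial, with mean at most $t^\alpha(t/m)^{v-\alpha}$. The probability that some $t$-set contains at least $Ct^\alpha$ edges is at most
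$$\Big(\frac{em}t\Big)^t\Big(\frac eC\Big(\frac tm\Big)^{v-\alpha}\Big)^{Ct^\alpha}\le\Big(\frac{em}t\Big)^t\Big(e^{-2}\Big(\frac tm\Big)^{v-\alpha}\Big)^{Ct}\le e^{t-2Ct}.$$
These bounds sum to less than $1/2$ over $t\ge1$. So for large $m$, all three properties hold with positive probability. ∎

**Proof of Lemma 16.** For any fixed ERM algorithm,
$$|\mathcal E(n,P)-\mathcal E(n,P')|\le(n+2)\,\mathrm{TV}(P,P').$$
So finitely many strongly $2\epsilon$-slow scales remain strongly $\epsilon$-slow under a small enough change in total variation.

Let $P_0$ be uniform on some $S_0\in\mathcal S$, and put $\tau_0:=1$. Given $P_{i-1}$ anchored at $S_{i-1}\in\mathcal S$, put $w_i:=2^{-i}\min_{j<i}\tau_j$. Apply Lemma 11(b) with weight $w_i$ to a flag from Definition 4. Since $w_i$ is already fixed, we can take the parameter $\epsilon$ of the flag so small that the following holds with $\epsilon_i:=\sqrt{w_i}\,\epsilon/2\le1/i$. The resulting distribution $P_i$ is anchored at some $S_i\in\mathcal S$ and has at least $\epsilon_i^{-b+1/i}$ strongly $2\epsilon_i$-slow scales.

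Choose $\tau_i>0$ so that these finitely many scales are strongly $\epsilon_i$-slow for every distribution within $\tau_i$ of $P_i$. The sequence $P_i$ converges in total variation to some $P$, and $\mathrm{TV}(P,P_i)\le\sum_{j>i}w_j\le\tau_i$. Hence $N(\epsilon_i,P)\ge\epsilon_i^{-b+1/i}$ for every $i$. ∎

**Proof of Lemma 17.** Let $\mathcal S$ be the family in the statement. By Lemma 23, if a class has infinite Littlestone dimension, then every finite set of points has a labeling whose version space still has infinite dimension. In particular, $\mathcal S$ is nonempty.

Fix $S\in\mathcal S$ and apply Lemma 19 to $V_S$. Label a long homogeneous sequence so that the enlarged sample stays in $\mathcal S$, and keep only the points with the more frequent label. One label arises in this way for arbitrarily long sequences. Exchanging the labels and reversing the order preserves the conclusions of Lemma 19, so we may assume that this label is $0$.

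Let $\mathcal L_0:=\{p:p0^b\in\mathcal L\text{ for all }b\}$. This set is closed under deletion, contains $0^m$ and $1^m$, and contains $p$ if and only if it contains $p0$. For independent standard Gaussians $g_i$, put
$$U_m:=\max_{p\in\mathcal L_0\cap\{0,1\}^m}\sum_{i\le m}p_ig_i,\qquad\gamma_m:=\mathbb E\,U_m.$$
The two constant words give $\gamma_m\ge c\sqrt m$, and Lemma 21 gives $\gamma_m\le C\sqrt m$.

Delete a uniformly random coordinate from both the Gaussian vector and its maximizing word. This shows that $\gamma_{m-1}\ge(1-1/m)\gamma_m$. Hence
$$0\le\gamma_m-\gamma_{m-1}\le C/\sqrt m.$$
Any $J$ of these increments therefore sum to at most $2C\sqrt J$, whereas the first $K$ sum to at least $c\sqrt K$. It follows that at least $c'K$ indices $m\le K$ satisfy $\gamma_m-\gamma_{m-1}\ge c/(2\sqrt K)$.

For such an $m$, let $D_m:=U_m-U_{m-1}$, so that $0\le D_m\le|g_m|$. Put $u:=\sup_{a>0}a\,\mathbb P(D_m>a)$. Splitting the tail integral at $1/K$ and $K$ gives
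$$\frac c{2\sqrt K}\le\mathbb E\,D_m\le\frac1K+2u\log K+\mathbb E(|g_m|-K)_+.$$
So $u\ge c''/(\sqrt K\log K)$ for large $K$.

Choose $b$ so large that, for words $p$ of length $K$, we have $p0^b\in\mathcal L$ exactly when $p\in\mathcal L_0$. Take a homogeneous sequence $x_1,\dots,x_{K+b}$ whose all-zero labeling keeps the sample in $\mathcal S$. Form the flag in $V_S$ that labels these points $0$ from last to first, with $Q$ uniform on $x_1,\dots,x_K$. At the step that labels $x_m$ with $m\le K$, the drop $M_{t-1}-M_t$ equals $D_m/\sqrt K$. Thus at least $c'K$ steps are $\Omega(1/(K\log K))$-steep, and $\mathcal S$ is $1$-rich. ∎

## Appendix D: Technical Lemmas

In Lemmas 20 and 21, $1\le v:=\mathrm{VC}(\mathcal H)<\infty$ and $Q$ is arbitrary.

**Lemma 20 (Packings and nets).** *Let $0<r\le1$, and suppose $J$ concepts have pairwise distances greater than $r$.*

*(a) (Haussler, 1995.) $J\le(C/r)^v$.*

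*(b) If $\mathcal H$ has growth order $\alpha$, then $J\le C\big(r^{-1}\log(e/r)\big)^\alpha$.*

*(c) (Haussler and Welzl, 1987.) If a finite family of sets has VC dimension at most $v$ and each set has probability at least $1/2$, then some set of at most $Cv$ points meets all of them.*

Part (b) follows from (a). With positive probability, $\lceil2r^{-1}\log(2J)\rceil$ independent points distinguish all $J$ concepts, and the growth bound applies to these points.

**Lemma 21 (Oscillations).** *For a finite $A\subseteq\mathcal H$ and $0<s\le1$, let*
$$\omega(s):=\max\{W(h)-W(g):h,g\in A,\ d(h,g)\le s\}.$$
*Then, for all $t\ge0$,*
$$\mathbb E\,\omega(s)\le C\sqrt{vs\log(e/s)},\qquad\mathbb P\big(\omega(s)>\mathbb E\,\omega(s)+t\sqrt s\big)\le e^{-t^2/2}.$$
*Moreover, when $Q=P_{\mathcal X}$,*
$$\mathbb E\sup_{h,g\in\mathcal H:\,d(h,g)\le1/n}|G_n(h)-G_n(g)|\le\frac{Cv\log(en)}{\sqrt n}.$$

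The first two bounds are Dudley's entropy bound, combined with Lemma 20(a), and Gaussian concentration (see Boucheron, Lugosi and Massart, 2013). The third follows from Theorem 2.1 of van der Vaart and Wellner (2011), with the entropy bound from Lemma 20(a).

**Lemma 22 (Gaussian shift).** *Let $A\subseteq\mathcal H$ be finite, $u\in L_2(Q)$ and $p>1$. For every Borel set $E\subseteq\mathbb R^A$,*
$$\mathbb P\big(W+\langle u,\cdot\rangle\in E\big)\le e^{(p-1)\|u\|^2/2}\;\mathbb P(W\in E)^{1-1/p}.$$

*Proof.* By the Cameron–Martin formula, the left side equals $\mathbb E\big[\mathbb 1(W\in E)\,e^{W(u)-\|u\|^2/2}\big]$. Apply Hölder's inequality. ∎

**Lemma 23 (Shelah; Hodges; see Alon et al., 2019).** *A class has infinite Littlestone dimension if and only if, for every $K$, it realizes all words $1^i0^{K-i}$ on some sequence of $K$ points. Consequently, the dual of a Littlestone class, obtained by exchanging points and concepts, is a Littlestone class. So is any finite union of Littlestone classes.*
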